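# Cluster Points and a Short Proof of Cesari's Existence Theorem for Distributed and Boundary Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Cesari's 1975 existence theorem for Lagrange problems with distributed and boundary controls. It rests on one observation: a sequence of vector functions bounded in $L_1$ approaches, in measure, the set of its own pointwise cluster points. Cesari's compactness, operator, Carathéodory, and lower bound assumptions are kept, and the orientor sets are convex in the cost variable and the weakly convergent variables. It then suffices that these sets have closed graph in the state, or that they be closed and that a Lipschitz-type condition or an $L_1$ bound on the controls hold along a minimizing sequence. Two examples show that convexity and closedness, which the original wording of the analytic alternatives leaves unstated, cannot in general be omitted.

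**Key Words.** Existence theorems, lower closure, Lagrange problems, distributed and boundary controls, cluster points, seminormality.

## 1. Introduction

This paper concerns the main existence theorem of Cesari's paper, Theorem 8.2 of Ref. 1, together with its alternate assumptions. The difficult step is lower closure, that is, showing that the limit of a minimizing sequence is produced by a control of no greater cost. Ref. 1 takes this step from five other papers, according to the assumption in force. Earlier work on lower closure is of three kinds.

First, under the seminormality property (Q), Mazur's theorem and Fatou's lemma suffice (Cesari, Ref. 2; Berkovitz, Ref. 3). We borrow this argument.

Secondly, it has long been known that closed graph and convexity can replace property (Q) (Olech, Ref. 4; Ioffe, Ref. 5; Cesari, Ref. 6, Chapter 10). The shortest route known to us has three steps. One adjoins a superlinear coordinate supplied by de la Vallée Poussin's theorem. One proves property (Q) for the enlarged sets, by Carathéodory's theorem and an analysis of the vanishing weights. One then applies Mazur's theorem and Fatou's lemma. Other routes use Young measures (Balder, Ref. 7) or Komlós' theorem (Balder and Hess, Ref. 8). The related fact that a weak limit lies in the closed convex hull of the pointwise cluster points is also known (Artstein, Ref. 9; Amrani, Castaing, and Valadier, Ref. 10).

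Finally, suppose that the control set does not depend on the state. One can then replace the state by its limit, show that the error tends to zero, and apply Mazur's theorem (Cesari and Suryanarayana, Ref. 11, and Ref. 6, Chapter 13). Eisen (Ref. 12) showed that for Carathéodory integrands this error tends to zero in measure. This is the idea closest to ours. It needs continuity in the state for each fixed control, so it does not reach variable control sets. The recent elementary proof of Roskovec and Soudský (Ref. 13) likewise concerns continuous integrands without control constraints.

We measure a different error, the distance from the sequence to its own cluster points. This distance is measurable by an explicit formula, and it tends to zero in measure by the Bolzano–Weierstrass theorem and Chebyshev's inequality (Lemma 4.1). The lemma replaces the first two of the three steps above. It also treats the topological, geometric, and analytic assumptions of Ref. 1 at once. The proof of Theorem 6.1 uses no superlinear function, no Carathéodory theorem, no Young measures, and no measurability of variable sets. We claim only this proof, not the existence theorem or its extension to closed graphs. We have not seen Lemma 4.1 used in this way, although so elementary a fact may well be recorded elsewhere.

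Sections 2 and 3 give the assumptions, including the one point where the wording of Ref. 1 cannot be taken literally. Sections 4–6 contain the proof, and Section 7 contains the examples.

## 2. The Lagrange Problem and Its Operators

Let $G\subset E^\nu$ be a measurable set of finite measure. Let $\Gamma$ be a metric space with a finite complete measure $\mu$ for which the Borel sets are measurable. Let $S$ be a subset of a topological space $X$. Operators $M$ and $L$, not necessarily linear, assign to each $x\in S$ measurable functions on $G$ with values in $E^s$ and $E^r$.

Sets $A(t)\subset E^s$ and $U(t,y)\subset E^m$ are given. We put
$$A=\{(t,y): t\in G,\ y\in A(t)\},\qquad D=\{(t,y,u):(t,y)\in A,\ u\in U(t,y)\},$$
and we are given functions $f_0:D\to E^1$ and $f:D\to E^r$. The counterparts on $\Gamma$ of $M,L,A,U,f_0,f$ are $K,J,B,V,g_0,g$. Every definition made on $G$ is understood to be made on $\Gamma$ too.

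The problem is to minimize
$$I[x,u,v]=\int_G f_0(t,Mx(t),u(t))\,dt+\int_\Gamma g_0(\tau,Kx(\tau),v(\tau))\,d\mu \tag{1}$$
subject, almost everywhere, to
$$Lx(t)=f(t,Mx(t),u(t)),\quad Mx(t)\in A(t),\quad u(t)\in U(t,Mx(t)), \tag{2}$$
$$Jx(\tau)=g(\tau,Kx(\tau),v(\tau)),\quad Kx(\tau)\in B(\tau),\quad v(\tau)\in V(\tau,Kx(\tau)). \tag{3}$$
A triple $(x,u,v)$ is *admissible* if $x\in S$, the controls $u,v$ are measurable, (2) and (3) hold, and both integrands in (1) are integrable.

As in Ref. 1, we minimize over a *closed* class $\Omega$ of admissible triples. The only property of such a class that we use is this: if triples of $\Omega$ satisfy $x_k\to x$ and $I[x_k,u_k,v_k]\to i$, and some admissible $(x,u,v)$ has $I\le i$, then some triple of $\Omega$ has $I\le i$.

The components of $L$ form four groups $L^{(1)},\dots,L^{(4)}$, any of which may be absent, and $f$, $J$, $g$ are divided correspondingly. The operators $L^{(1)},L^{(2)},J^{(1)},J^{(2)}$ take values in $L_1$ spaces, where convergence means weak convergence. For $L^{(3)},L^{(4)},J^{(3)},J^{(4)},M,K$, convergence means convergence in measure. We write
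$$\hat f=(f^{(1)},f^{(2)}),\qquad \check f=(f^{(3)},f^{(4)}).$$

Let $\mathscr A$ be one of these ten operators, and consider all sequences $x_k\in S$ with $x_k\to x$ in $X$. We say that $\mathscr A$

- is *closed on $S$* if $x\in S$ and $\mathscr Ax_k\to y$ imply $y=\mathscr Ax$;
- has the *closed graph property* if $\mathscr Ax_k\to y$ implies $x\in S$ and $y=\mathscr Ax$;
- has the *convergence property* if $\mathscr Ax_k$ always has a convergent subsequence.

## 3. Conditions on the Functions and the Sets

Two conditions are taken from Ref. 1.

**(C)** For each $\epsilon>0$, there is a compact set $Z\subset G$ with $|G-Z|\le\epsilon$ such that the parts of $A$ and $D$ over $Z$ are closed, and $f_0,f$ are continuous on that part of $D$.

**(β)** There are $\psi\in L_1(G)$ and $\gamma\ge0$ such that $f_0\ge-\psi(t)-\gamma|\hat f|$ on $D$.

The group $f^{(3)}=f^{(3)}(t,y)$ will not depend on the control. As in the proof in Ref. 1, it is regarded as a function on $A$, and its continuity in (C) refers to the part of $A$ over $Z$.

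The orientor sets are
$$\tilde Q(t,y)=\{(z^0,z,w): z^0\ge f_0(t,y,u),\ z=\hat f(t,y,u),\ w=\check f(t,y,u)\ \text{for some } u\in U(t,y)\}.$$
We say that they have *convex sections* if, for almost all $t$, all $y\in A(t)$, and all $w$, the set $\{(z^0,z):(z^0,z,w)\in\tilde Q(t,y)\}$ is convex.

We shall need one of the following three conditions. The last two refer to a sequence of admissible triples $(x_k,u_k,v_k)$, with $y_k=Mx_k$.

**(a)** Property (K) holds: for almost all $t$, if $y_j\to y$ in $A(t)$, $q_j\in\tilde Q(t,y_j)$, and $q_j\to q$, then $q\in\tilde Q(t,y)$. In particular, the sets are closed.

**(b)** The sets $\tilde Q(t,y)$ are closed for almost all $t$, the set $U=U(t)$ does not depend on $y$, the sequence $y_k$ converges in measure to some $y$, and almost everywhere
$$|(f_0,f)(t,y_k(t),u_k(t))-(f_0,f)(t,y(t),u_k(t))|\le F_k(t)\,h(|y_k(t)-y(t)|). \tag{4}$$
Here the $F_k\ge0$ are bounded in $L_1(G)$, and $h(0+)=h(0)=0$.

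**(c)** The sets $\tilde Q(t,y)$ are closed for almost all $t$, and the controls $u_k$ are bounded in $L_1$.

We now check that these conditions cover the assumptions of Ref. 1.

*Properties $(Q_\rho)$.* Divide the coordinates of $E^{r+1}$ into $\xi\in E^\rho$ and the remaining ones $\omega$. Property $(Q_\rho)$ says that, for almost all $t$, all $y_0\in A(t)$, and all $\omega_0$,
$$\tilde Q(t,y_0)\cap\{\omega=\omega_0\}=\bigcap_{\epsilon>0}\operatorname{cl}\operatorname{co}\bigcup_{y\in A(t),\ |y-y_0|\le\epsilon}\big(\tilde Q(t,y)\cap\{|\omega-\omega_0|\le\epsilon\}\big).$$
The right side contains every limit $(\xi,\omega_0)$ of points $q_j\in\tilde Q(t,y_j)$ with $y_j\to y_0$. Hence (a) holds, whatever the division. The right side is also convex. The main assumption of Ref. 1 is $(Q_\rho)$ with $\xi=(z^0,z)$, so it gives (a) and convex sections.

*Properties $(P_\rho)$ and $(P'_\rho)$.* Each requires, among other things, $(Q_\rho)$ for the truncated sets $\tilde Q(t,y)\cap\{|(z,w)|\le N\}$ with $N$ arbitrarily large. A convergent sequence or a segment satisfies one such bound, so the same conclusions follow.

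*Properties (F), (G), (H).* Each condition of type (F) includes an inequality (4), with $F_k$ bounded in some $L_p$, $p\ge1$. If different components have different $F_k$ and $h$, we add them. Each condition of type (G) or (H) includes a bound for $u_k$ in some $L_q$, $q\ge1$. These conditions thus lead to (b) or (c). In the mixed alternative of Ref. 1, only some components satisfy (F), (G), or (H), and $(Q_{\rho'})$ or $(P_{\rho'})$ is assumed for a smaller $\rho'$. This gives (a).

The last group needs one point of interpretation. Under (F), (G), or (H), Ref. 1 waives $(Q_\rho)$ and $(P_\rho)$, or lowers $\rho$. Taken literally, this would waive convexity as well, and the theorem would be false (Example 7.1). We read it as waiving seminormality only, so that the sets remain closed with convex sections. Closedness is indispensable under (F) (Example 7.2). It can be removed under (G) and (H) (Remark 6.1).

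## 4. Cluster Points and Lower Closure

In this section, $G$ may be any finite measure space. Besides the basic convergence theorems of integration, we use two classical results (Ref. 14).

- *Mazur's theorem.* The weak limit of a sequence in a normed space is a strong limit of convex combinations of its terms.
- *The Dunford–Pettis theorem.* A subset of $L_1(G)$ is relatively weakly sequentially compact if and only if it is bounded and equiabsolutely integrable.

A cluster point of a sequence in $E^n$ is the limit in $E^n$ of a subsequence. The distance to the empty set is $+\infty$.

**Lemma 4.1.** Let $p_k$ be bounded in $(L_1(G))^n$, and let $P(t)$ be the set of cluster points of the sequence $p_k(t)$. Then $d_k(t)=\operatorname{dist}(p_k(t),P(t))$ tends to zero in measure. Hence, along a subsequence, it tends to zero almost everywhere.

**Proof.** Since bounded sequences in $E^n$ have cluster points,
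$$d_k(t)=\liminf_{j\to\infty}|p_k(t)-p_j(t)|,$$
so $d_k$ is measurable. Fix $N>0$. Let $e_k=\min(1,d_k)$ where $|p_k|\le N$, and $e_k=0$ elsewhere. Then $e_k(t)\to0$ for every $t$, since otherwise a bounded subsequence of $p_k(t)$ would stay away from $P(t)$, which contains its cluster points. By Chebyshev's inequality,
$$\int_G\min(1,d_k)\le\int_G e_k+N^{-1}\sup_j\|p_j\|_1 .$$
Let $k\to\infty$, using dominated convergence, and then let $N\to\infty$. ∎

**Theorem 4.1.** *A Lower Closure Theorem.* Let $\eta_k,\lambda_k$ be integrable scalar functions and $z_k,a_k$ integrable vector functions on $G$. Suppose that $z_k\to z$ and $\lambda_k\to\lambda$ weakly in $L_1$, that $a_k$ is bounded in $L_1$, and that
$$\eta_k\ge-\lambda_k,\qquad \int_G\eta_k\to i\in E^1 .$$
For almost all $t$, let $C(t)$ be a closed convex set that contains $(\eta^*,z^*)$ whenever $(\eta^*,z^*,a^*)$ is a cluster point of $(\eta_k(t),z_k(t),a_k(t))$. Then there is $\eta\in L_1(G)$ with
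$$(\eta(t),z(t))\in C(t)\quad\text{a.e.},\qquad \int_G\eta\le i .$$

**Proof.** The functions $\eta_k+\lambda_k\ge0$ have bounded integrals, so $p_k=(\eta_k,z_k,a_k)$ is bounded in $L_1$. By Lemma 4.1, after passing to a subsequence,
$$\operatorname{dist}\big((\eta_k(t),z_k(t)),C(t)\big)\le d_k(t)\to0\quad\text{a.e.}$$
By Mazur's theorem, there are convex combinations $(\bar\eta_k,\bar z_k,\bar\lambda_k)$ of the triples $(\eta_j,z_j,\lambda_j)$, $j\ge k$, with $\|(\bar z_k,\bar\lambda_k)-(z,\lambda)\|_1\le2^{-k}$. In particular, $(\bar z_k,\bar\lambda_k)\to(z,\lambda)$ almost everywhere. The distance to a convex set is a convex function, so
$$\operatorname{dist}\big((\bar\eta_k(t),\bar z_k(t)),C(t)\big)\le\sup_{j\ge k}d_j(t)\to0\quad\text{a.e.} \tag{5}$$
Put $\eta=\liminf\bar\eta_k$. Fatou's lemma, applied to $\bar\eta_k+\bar\lambda_k\ge0$, gives $\eta+\lambda\ge0$ and
$$\int_G(\eta+\lambda)\le i+\int_G\lambda .$$
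Thus $\eta\in L_1(G)$ and $\int_G\eta\le i$. For almost all $t$, the point $(\eta(t),z(t))$ is a cluster point of $(\bar\eta_k(t),\bar z_k(t))$. By (5), it belongs to the closed set $C(t)$. ∎

## 5. Measurable Choice of the Controls

We need a standard form of the implicit function lemma (Filippov, Ref. 15; McShane and Warfield, Ref. 16). The usual proof is included for completeness.

**Lemma 5.1.** Let $Y$ be a metric space, let $H\subset Y\times E^m$ be a countable union of compact sets, and let $\pi$ be the projection onto $Y$. Then $\pi H$ is a Borel set, and there is a Borel map $\sigma:\pi H\to E^m$ with $(q,\sigma(q))\in H$ for all $q\in\pi H$.

**Proof.** First let $H$ be compact. If $m=1$, take $\sigma(q)=\min\{u:(q,u)\in H\}$. This map is Borel, because each set $\{\sigma\le c\}=\pi(H\cap\{u\le c\})$ is compact. If $m>1$, choose the first $m-1$ coordinates by induction, using the projection of $H$ in $Y\times E^{m-1}$. Then choose the last by the case $m=1$, with $Y\times E^{m-1}$ in place of $Y$.

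In general, write $H=\bigcup H_n$ with $H_n$ compact, and use the map obtained for $H_n$ on the Borel set $\pi H_n-\bigcup_{j<n}\pi H_j$. ∎

## 6. Existence of Optimal Strong Solutions

Let $\Omega$ be a closed class of admissible triples. Let $M_0$ be a constant such that $\Omega_0=\{(x,u,v)\in\Omega: I[x,u,v]\le M_0\}$ is not empty, and let $\Lambda_0$ be the set of elements $x$ occurring in $\Omega_0$.

**Theorem 6.1.** *Cesari's Existence Theorem.* Assume the following.

(i) Conditions (C) and (β) hold on $G$ and on $\Gamma$, and $f^{(3)},g^{(3)}$ do not depend on the controls.

(ii) The ten operators are closed on $S$, at least one of those present has the closed graph property, and $L^{(2)},L^{(4)},M,J^{(2)},J^{(4)},K$ have the convergence property.

(iii) The set $\Lambda_0$ is relatively sequentially compact in $X$, and $L^{(1)}(\Lambda_0)$, $J^{(1)}(\Lambda_0)$ are relatively weakly sequentially compact in $L_1$.

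(iv) On each of $G$ and $\Gamma$, the orientor sets have convex sections and one of (a), (b), (c) holds. Conditions (b) and (c), where used, hold along one and the same minimizing sequence in $\Omega_0$.

Then $I$ attains its minimum on $\Omega$.

By the state equations, the two images in (iii) are the images under the Nemitsky operators that appear in Ref. 1. In view of Section 3, Theorem 6.1 therefore contains Theorem 8.2 of Ref. 1, with its alternate assumptions read as explained there. It also contains the special case, Theorem 8.1 of Ref. 1.

**Proof.** Let $i=\inf_\Omega I$. Take a minimizing sequence $(x_k,u_k,v_k)$ in $\Omega_0$, namely the one in (iv) if (b) or (c) is used. We pass to subsequences without changing notation. Let $G_0$ be the union of the sets $Z$ given by (C) for $\epsilon=1,1/2,1/3,\dots$, so that $|G-G_0|=0$.

*Step 1. Limits.* By (ii) and (iii), we may assume that $x_k\to x$ in $X$, and that the images of $x_k$ under $L^{(1)},L^{(2)},L^{(4)},M$ and their counterparts on $\Gamma$ converge. We may also assume that each convergence in measure holds almost everywhere. Write $y_k=Mx_k\to y$. For almost all $t\in G_0$, condition (C) gives $y(t)\in A(t)$ and
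$$L^{(3)}x_k(t)=f^{(3)}(t,y_k(t))\to f^{(3)}(t,y(t)).$$
The same holds on $\Gamma$, so all ten image sequences converge. By (ii), $x\in S$ and each limit is the image of $x$. Thus $y=Mx$, and
$$z_k=(L^{(1)}x_k,L^{(2)}x_k)\to z\ \text{ weakly in } L_1,\qquad w_k=(L^{(3)}x_k,L^{(4)}x_k)\to w\ \text{ a.e.},$$
where $(z,w)=Lx$.

Put $\eta_k(t)=f_0(t,y_k(t),u_k(t))$ and $\lambda_k=\psi+\gamma|z_k|$, so that $\eta_k\ge-\lambda_k$ by (β). By the Dunford–Pettis theorem, the $z_k$, and hence the $\lambda_k$, are bounded and equiabsolutely integrable. We may therefore assume that $\lambda_k$ converges weakly, and likewise on $\Gamma$. Along the sequence, each integral in (1) is bounded below and their sum is at most $M_0$. So we may assume that they tend to finite limits $i_G$ and $i_\Gamma$, with $i_G+i_\Gamma=i$.

*Step 2. Lower closure.* For almost all $t$, the set
$$C(t)=\{(\eta^*,z^*):(\eta^*,z^*,w(t))\in\tilde Q(t,y(t))\}$$
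is closed and convex by (iv). Take $a_k=0$ in case (a), $a_k=F_k$ in case (b), and $a_k=u_k$ in case (c). Fix $t\in G_0$ outside the exceptional null sets, and suppose that $(\eta_k,z_k,a_k)(t)\to(\eta^*,z^*,a^*)$ along a subsequence. Along that subsequence,
$$(f_0,f)(t,y_k(t),u_k(t))\to q=(\eta^*,z^*,w(t)).$$
In each case, $q\in\tilde Q(t,y(t))$.

- In case (a), this is property (K).
- In case (b), $F_k(t)$ is bounded along the subsequence. By (4), the points $(f_0,f)(t,y(t),u_k(t))$ of the closed set $\tilde Q(t,y(t))$ also tend to $q$.
- In case (c), $u_k(t)\to a^*$. By (C), $(t,y(t),a^*)\in D$ and $q=(f_0,f)(t,y(t),a^*)$.

Theorem 4.1 now gives $\eta\in L_1(G)$ with
$$(\eta(t),Lx(t))\in\tilde Q(t,Mx(t))\quad\text{a.e.},\qquad\int_G\eta\,dt\le i_G. \tag{6}$$

*Step 3. Controls.* Let $Y=G_0\times E^{s}\times E^{1}\times E^r$ and
$$H=\{(t,y,z^0,\zeta,u): t\in G_0,\ (t,y,u)\in D,\ z^0\ge f_0(t,y,u),\ \zeta=f(t,y,u)\}.$$
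By (C), the part of $H$ over each compact set $Z$ is closed, so $H$ is a countable union of compact sets. By (6), the measurable map $t\mapsto(t,Mx(t),\eta(t),Lx(t))$ takes almost all its values in $\pi H$. Composing it with the map $\sigma$ of Lemma 5.1 gives a measurable control $u$ that satisfies (2). The function $f_0(t,Mx(t),u(t))$ is measurable by (C), and by (β),
$$-\psi(t)-\gamma|z(t)|\le f_0(t,Mx(t),u(t))\le\eta(t)\quad\text{a.e.}$$
It is therefore integrable, with integral at most $i_G$.

Steps 2 and 3, applied on $\Gamma$, give a control $v$ that satisfies (3), with integrable cost at most $i_\Gamma$. Hence $(x,u,v)$ is admissible and $I[x,u,v]\le i$. Since $\Omega$ is closed, some triple of $\Omega$ has $I\le i$, and this triple is optimal. ∎

**Remark 6.1.** In case (c), closedness of the sets can be dropped. This is not needed for Theorem 6.1, and the argument is the classical one recalled in the Introduction.

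By de la Vallée Poussin's theorem, there is a continuous $\Phi\ge0$ with $\Phi(\zeta)/\zeta\to\infty$ such that $\Phi(|z_k|)$ is bounded in $L_1$. Put
$$b(z,u)=\big(|z|\Phi(|z|)\big)^{1/2}+|u|^{1/2}.$$
By Schwarz's inequality, the functions $b_k=b(z_k,u_k)$ are bounded in $L_1$ and equiabsolutely integrable, so we may assume that they converge weakly. Let $C^*(t)$ be the closed convex hull of the points $(f_0,\hat f,b(\hat f,u))$, evaluated at those $(t,y(t),u)\in D$ for which $\check f=w(t)$. As in Step 2, Theorem 4.1 applies to $(z_k,b_k)$, $a_k=u_k$, and $C^*(t)$. To obtain (6), it remains to show that $C^*(t)$ projects into $C(t)$.

By Carathéodory's theorem, a point of $C^*(t)$ is a limit of convex combinations of a fixed number of the generating points, with convergent weights $\theta$. Each product $\theta b$ stays bounded. If a weight has a positive limit, its controls are bounded, and by (C) the corresponding pairs $(f_0,\hat f)$ converge along a subsequence to a point of $C(t)$. If a weight tends to zero, then $\theta\hat f\to0$ because $b$ is superlinear in $z$, and $\liminf\theta f_0\ge0$ by (β). The projected point is thus a convex combination of points of $C(t)$, plus a nonnegative increment of $z^0$. It therefore lies in $C(t)$.

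## 7. Examples

Both examples are of classical type, and they justify the reading adopted in Section 3. In each, $G=(0,1)$, there are no boundary terms, $L=L^{(2)}$, and $\Omega=\Omega_0$ or $\Omega_0$ is the part of $\Omega$ with $I\le1$, where $\Omega$ consists of all admissible pairs $(x,u)$. Assumptions (i)–(iii) hold.

**Example 7.1.** Let $X=S=W_2^1(G)$ with the weak topology, and let
$$Mx=x,\quad Lx=x',\quad A(t)=[-1,1],\quad U=\{-1,1\},\quad f=u,\quad f_0=y^2 .$$
The functions $f_0,f$ are bounded and Lipschitz in $y$, and the controls are bounded, so (F), (G), and (H) all hold. The sets $\tilde Q(t,y)=[y^2,\infty)\times\{-1,1\}$ are closed and have property $(Q_1)$. Sawtooth functions show that $\inf I=0$. This value would require $x=0$, which is incompatible with $|x'|=1$. Thus convexity cannot be waived in the analytic alternatives or in the mixed one.

**Example 7.2.** Let $X=S$ be a single point, which $M$ and $L$ send to the zero function, and let
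$$A(t)=\{0\},\quad U=E^1,\quad f=0,\quad f_0=e^u .$$
Condition (F) holds trivially. The sets $\tilde Q=(0,\infty)\times\{0\}$ are convex but not closed. The infimum of $I$ is zero and is not attained. Thus closedness cannot be waived under (F).
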